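# On the Radius of Robust Global Error Bounds for Nonconvex Inequality Systems with General Convex Uncertain Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems $g_j(x)+a_j^\top x-b_j\le 0$ in $\mathbb{R}^n$ whose data $(a_j,b_j)$ range over $\alpha Z_j$, where the $Z_j$ are arbitrary convex compact sets with the origin in their interior. The nominal system is strictly feasible. We ask when the radius of robust global error bound equals the radius of robust feasibility. Suppose first that the nominal solution set is bounded, one constraint is polynomial or real analytic, and the others are convex. We prove that the radii agree for all $Z_j$ if and only if the Hessian of that constraint has at most two negative eigenvalues at every strictly feasible point. We then treat lower semicontinuous definable systems, which may be nonsmooth and unbounded. For these, the radii agree if $n\le2$, if the support functions of the $Z_j$ are of class $C^{n-1,1}$, or if the $Z_j$ are typical in the sense of Baire. In every dimension $n\ge3$, any two numbers $0<\rho_1<\rho_2$ occur as the two radii of one piecewise quadratic constraint.

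**Keywords:** uncertain inequality systems; error bound; convex uncertain set; radius of robust feasibility; Sard theorem

## 1. Introduction

Let $g_j$, $j\in J:=\{1,\dots,p\}$, be functions on $\mathbb{R}^n$, and let $Z_j\subset\mathbb{R}^{n+1}$ be convex compact sets with $0\in\operatorname{int}Z_j$. For a level of uncertainty $\alpha\ge0$, robust optimization [1] leads to the system

$$(\mathrm{SR}_\alpha)\qquad \text{Find }x\in\mathbb{R}^n\text{ such that } g_j(x)+a_j^\top x-b_j\le0,\ \ \forall (a_j,b_j)\in\alpha Z_j,\ j\in J.$$

The nominal affine terms are included in $g_j$. Write $S_\alpha$ for the solution set and $F_\alpha(x)$ for the largest left-hand side. The system has a *global error bound* if $S_\alpha\neq\emptyset$ and, for some $\tau>0$,

$$d(x,S_\alpha)\le\tau[F_\alpha(x)]_+\quad\text{for all }x\in\mathbb{R}^n.$$

Hoffman [2] proved this inequality for finite linear systems. It was extended to convex systems with a Slater point and a bounded solution set in [3]. Extensions to polynomial systems, mostly of Hölder type, are given in [4,5], and their dependence on the right-hand side is studied in [6]. Nonconvex piecewise affine functions are treated in [7].

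Under uncertainty, one wants to know up to which level a global error bound can be had. This *radius* was computed in [8] for linear systems with interval uncertainty, and in [9] for convex piecewise linear systems with a common polytope. Tan, Guo and Sun [10] estimated it when the polytopes depend on the constraint. Conditions for robust error bounds of convex systems with a fixed uncertain set appear in [11–13].

In [8–10] the robust counterpart is a finite linear system. By Hoffman's theorem, the radius of robust global error bound is then the radius of robust feasibility [14]. The authors of [10] point out that the dual condition behind these results is unavailable for nonlinear systems, and they ask about general convex compact uncertain sets. We address both points together. For convex $g_j$, classical arguments show that the radii still agree (Remark 2). For nonconvex $g_j$, we obtain the following results, always assuming that the nominal system is strictly feasible.

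1. Let $S_0$ be bounded, let $g_1$ be polynomial or analytic, and let the other $g_j$ be convex. Let $k$ be the largest number of negative eigenvalues of $\nabla^2g_1$ at a strictly feasible point. The radii agree for all $Z_j$ **if and only if $k\le2$**, whatever the value of $n$. The supremum, over all $Z_j$, of the Hausdorff dimension of the set of feasible levels without a global error bound is $\min\{1,k/2\}$ (Theorem 2).
2. Let the $g_j$ be lower semicontinuous and definable, for instance semialgebraic. The radii agree if $n\le2$, if the $Z_j$ have $C^{n-1,1}$ support functions, or if the $Z_j$ are Baire-typical. In all cases the radii differ by at most a factor depending on the $g_j$ and on the eccentricity of the $Z_j$ (Theorems 3 and 4).
3. These conditions on dimension and smoothness are sharp, and without them the ratio of the radii can be arbitrarily large (Theorem 5).

The closest earlier results are Sard theorems of two kinds. Those of [15,16], used for perturbed constraints in [17], require all data to be semialgebraic or definable, which a general convex set is not. Theorems in which convexity replaces two derivatives go back to the work of Ferry [18] and Fu [19] on distance functions; see also [20]. Their exponents are determined by the dimension of the space. Our main new tool, Proposition 1, replaces this dimension by the number of negative eigenvalues, with no restriction on zero eigenvalues. Its use of the gradient as a variable is related to Toland's duality [21]. Our counterexamples build a function of Whitney's type [22] into the boundary of the uncertain set.

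Section 2 contains notation and three lemmas. Section 3 proves the characterization by curvature. Section 4 treats nonsmooth and unbounded systems, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb{B}$ for the Euclidean unit ball, $\mathbb{S}^n$ for the unit sphere of $\mathbb{R}^{n+1}$, and $\Delta_p$ for the unit simplex of $\mathbb{R}^p$. Hausdorff measure and dimension are denoted by $\mathcal{H}^t$ and $\dim_H$. A *body* is a convex compact subset of $\mathbb{R}^{n+1}$ with the origin in its interior.

Given bodies $Z_j$, fix $r,R>0$ with $r\mathbb{B}\subset Z_j\subset R\mathbb{B}$ for all $j$. Let $\sigma_j$ be the support function of $Z_j$, and put

$$w(x):=\sqrt{1+\|x\|^2},\qquad q_j(x):=\sigma_j(x,-1).$$

Then $q_j$ is convex, $rw\le q_j\le Rw$, and $F_\alpha=\max_j(g_j+\alpha q_j)$.

Throughout, the functions $g_j:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ are lower semicontinuous, and

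$$\Omega:=\{x: g_j(x)<0,\ j\in J\}\neq\emptyset.$$

The function $\nu:=\min_j(-g_j/q_j)$ is upper semicontinuous and satisfies

$$S_\alpha=\{\nu\ge\alpha\},\qquad [F_\alpha(x)]_+\ge r\,w(x)[\alpha-\nu(x)]_+. \tag{1}$$

**Definition 1.** *The radius of robust global error bound and the radius of robust feasibility are*

$$\rho:=\sup\{\alpha\ge0:(\mathrm{SR}_\alpha)\text{ has a global error bound}\},\qquad \rho_F:=\sup\{\alpha\ge0:S_\alpha\ne\emptyset\},$$

*where $\sup\emptyset:=0$. A level $\alpha>0$ is **bad** if $S_\alpha\ne\emptyset$ and $(\mathrm{SR}_\alpha)$ has no global error bound. The set of bad levels is denoted by $\mathcal{B}$.*

Every level in $(\rho,\rho_F)$ is bad. Hence, if $\mathcal{B}$ is Lebesgue null, (1) gives the exact formula

$$\rho=\rho_F=\sup_{x\in\mathbb{R}^n}\ \min_{j\in J}\ \frac{-g_j(x)}{\sigma_j(x,-1)}. \tag{2}$$

**Remark 1.** We use one level for all constraints, as in [9]. The radius of [10], with its offsets $\tilde\alpha_j$ equal to zero, allows separate levels $\alpha_j$ and maximizes $\min_j\alpha_j$. It lies between $\rho$ and $\rho_F$, and it equals $\rho$ if $p=1$. Thus (2) applies to it whenever (2) holds, and so does Theorem 5.

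**Remark 2.** Suppose that the $g_j$ are finite and convex, and let $\alpha<\rho_F$. If $S_\alpha$ is bounded, a global error bound holds by [3]. If $S_{\alpha'}$ is unbounded for some $\alpha'>\alpha$, a unit recession direction $e$ of $S_{\alpha'}$ satisfies $F_\alpha(x+te)\le F_\alpha(x)-r(\alpha'-\alpha)t$ for $t\ge0$, which again gives the bound. So at most two levels are bad, and (2) holds.

For $s\ge2$, write $s=l+\gamma$ with $l$ an integer and $0<\gamma\le1$. A function is *$s$-smooth* if it is locally of class $C^{l,\gamma}$. A body is $s$-smooth if its support function is $s$-smooth away from the origin.

*Definable* means definable in an o-minimal structure on the real field [23]. Semialgebraic functions are definable. We call a function *tame* if it is definable near each point; real analytic functions are tame. We use the following facts, in which $l\ge2$ is arbitrary.

- **(D1)** The domain of a definable map has a finite partition into $C^l$ manifolds on each of which the map is $C^l$ and has constant rank [23].
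- **(D2)** Definable set-valued maps have definable selections. Given finitely many definable families of functions of one variable with a common domain, this domain splits into points and open intervals on which all the functions are $C^1$ and monotone. The number of pieces is bounded independently of the parameters [23].
- **(D3)** A closed definable set $Y$ has a finite partition into connected definable $C^l$ manifolds, called strata, with Whitney's property: if points $\zeta_i$ of a stratum $M$ tend to a point $\zeta$ of a stratum $\Sigma$, every limit of $T_{\zeta_i}M$ contains $T_\zeta\Sigma$ [23].
- **(D4)** If $f:Y\to\mathbb{R}$ is continuous and definable, $Y$ has a finite partition into such manifolds, on each of which $f$ is $C^l$ of constant rank, with Thom's property: every limit of $\ker d(f|_M)(\zeta_i)$ contains $\ker d(f|_\Sigma)(\zeta)$ [24].

The first lemma is a standard argument of Ekeland type.

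**Lemma 1.** *If $\alpha$ is bad, there are points $x_i$ and numbers $\varepsilon_i\to0$ such that $\nu(x_i)\to\alpha$ and*

$$\nu(y)\le\nu(x_i)+\varepsilon_i\frac{\|y-x_i\|}{w(x_i)}\quad\text{for all }y\text{ near }x_i. \tag{3}$$

**Proof.** Choose $y_i$ with $D_i:=d(y_i,S_\alpha)>i[F_\alpha(y_i)]_+$. We have $D_i\le Cw(y_i)$ with $C:=1+d(0,S_\alpha)$. By (1),

$$0<\delta_i:=\alpha-\nu(y_i)\le \frac{D_i}{irw(y_i)}\le\frac{C}{ir}.$$

Put $\mu_i:=2C\delta_i/D_i$, and let $x_i$ minimize $[\alpha-\nu]_++\mu_i\|\cdot-y_i\|$. Comparison with $y_i$ gives $\|x_i-y_i\|\le D_i/(2C)$. Hence $x_i\notin S_\alpha$, $0<\alpha-\nu(x_i)\le\delta_i$ and $w(x_i)\le\frac32w(y_i)$. Minimality and the triangle inequality give (3) with $\varepsilon_i:=\mu_iw(x_i)\le3C/(ir)$. □

The next lemma is essentially known [18,19]. We include the proof.

**Lemma 2.** *Let $k\ge1$, $A\subset\mathbb{R}^k$, and let $f:A\to\mathbb{R}$ satisfy $|f(y)-f(y')|\le C\|y-y'\|^2$. Then $\mathcal{H}^{k/2}(f(A))=0$.*

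**Proof.** Since $f$ extends to the closure of $A$, we may assume that $A$ is compact. Suppose that the inequality holds with a constant $c$ for all pairs in $A'\subset A$ that are closer than some fixed distance. Covering $A'$ by small cubes gives

$$\mathcal{H}^{k/2}(f(A'))\le C_k\,c^{k/2}|A'|, \tag{4}$$

where $|A'|$ is outer Lebesgue measure. It therefore suffices to consider density points of $A$.

Let $y$ be a density point and $N\ge1$ an integer. If $y'\in A$ is close enough to $y$, each point $y+\frac iN(y'-y)$, $0<i<N$, is within $\|y'-y\|/N$ of $A$. Summing along the resulting chain gives $|f(y')-f(y)|\le(9C/N)\|y'-y\|^2$.

Let $A_m$ consist of the density points for which this holds whenever $\|y'-y\|\le1/m$. These sets increase to the set of all density points. Apply (4) to $A_m$ with $c=9C/N$, and let first $m$ and then $N$ tend to infinity. □

The last lemma is a quantitative form of Whitney's construction [22].

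**Lemma 3.** *Let $Q\subset\mathbb{R}^k$ be a closed cube and $s\ge2$. There are an $s$-smooth $C^2$ function $\phi:\mathbb{R}^k\to[0,1]$, supported in $Q$ and with maximum $1$, and a set $V\subset(0,1]$ with the following property. For every $t\in V$ there are balls*

$$y_i+\varrho_i\mathbb{B}\subset Q\cap\{\phi<t\}\quad\text{with}\quad \frac{t-\phi(y_i)}{\varrho_i^{\,s}}\to0. \tag{5}$$

*If $s<k$, one can take $V=(0,1]$. If $s\ge k$, one can make $\dim_HV$ arbitrarily close to $k/s$.*

**Proof.** Let $m:=2^k$. Take $\kappa:=1/m$ if $s<k$, and any $\kappa\in(0,2^{-s})$ otherwise. Then $\kappa\le1/m$, and $\kappa<\vartheta^s$ for some $\vartheta\in(0,1/2)$.

Choose homotheties $T_0,\dots,T_{m-1}$ of ratio $\vartheta$ such that the cubes $T_i(Q)$ are disjoint and lie in $\operatorname{int}Q$. Put $t_i:=(1-\kappa)i/(m-1)$. Choose a smooth $\psi:\mathbb{R}^k\to[0,1-\kappa]$, supported in $\operatorname{int}Q$, with $\psi=t_i$ on $T_i(Q)$. For a word $I=i_1\cdots i_l$, put $T_I:=T_{i_1}\circ\dots\circ T_{i_l}$ and $t_I:=\sum_{e=1}^l\kappa^{e-1}t_{i_e}$. Define

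$$\phi:=\sum_{l\ge0}\kappa^l\sum_{|I|=l}\psi\circ T_I^{-1}.$$

Terms with the same $l$ have disjoint supports. So the $l$th layer has $C^2$ norm and Hölder norm of order $s$ at most $C(\kappa\vartheta^{-s})^l$, and $\phi$ has the stated regularity. Moreover $0\le\phi\le1=\max\phi$, and

$$t_I\le\phi\le t_I+\kappa^{|I|}\quad\text{on }T_I(Q).$$

Let $V$ consist of the sums $t=\sum_{e\ge1}\kappa^{e-1}t_{i_e}$ with infinitely many $i_e\ne0$. Up to a countable set, $V$ is self-similar of dimension $\log m/\log(1/\kappa)$. It equals $(0,1]$ when $\kappa=1/m$.

Let $t\in V$, and let $I=i_1\cdots i_l$ with $i_{l+1}\neq0$. Since $t_1\ge\kappa$,

$$t_I+\kappa^{l+1}<t\le t_I+\kappa^l.$$

Thus $0<t-\phi\le\kappa^l$ on the cube $T_{I0}(Q)$, whose side is proportional to $\vartheta^{l}$. The balls inscribed in these cubes satisfy (5). □

## 3. Characterization of the Radius of Robust Global Error Bound by Curvature

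If a Hessian has at most $k$ *nonpositive* eigenvalues, adding a quadratic form of rank $k$ makes the function locally convex. This argument breaks down when only the *negative* eigenvalues are counted, because the kernel may rotate and change dimension. The following substitute is obtained by collapsing the fibres of the gradient map.

**Proposition 1.** *Let $h:\mathbb{R}^n\to\mathbb{R}$ be a tame $C^2$ function. The set of points where $\nabla^2h$ has at most $k$ negative eigenvalues can be covered by countably many sets $A$, each with a map $\eta:A\to\mathbb{R}^k$ such that*

$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle-\|\eta(x')-\eta(x)\|^2\quad\text{for all }x,x'\in A. \tag{6}$$

**Proof.** By (D1), $\mathbb{R}^n$ is a countable union of $C^2$ manifolds $N$ on which $\nabla h$ is $C^2$ and has constant rank. Fix $x_0\in N$ such that $H:=\nabla^2h(x_0)$ has at most $k$ negative eigenvalues. By the Lindelöf property, it suffices to prove (6) on a neighbourhood of $x_0$ in $N$.

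By the rank theorem, $N$ has a local $C^2$ parametrization $x(y,z)$ on a product of balls, with $x(0,0)=x_0$, such that

$$\nabla h(x(y,z))=\xi(y),\qquad D\xi(y)\text{ is injective}.$$

The function $\langle\xi(y),x(y,z)\rangle-h(x(y,z))$ has zero derivative in $z$. It is therefore a $C^2$ function $\ell(y)$, and

$$\nabla\ell(y)=D\xi(y)^\top x(y,z)\quad\text{for every }z.$$

For $x=x(y,z)$ and $x'=x(y',z')$ we obtain

$$h(x')-h(x)-\langle\nabla h(x),x'-x\rangle=h(x')-\langle\xi(y),x'\rangle+\ell(y)=:G(y,x').$$

We have $G(y',x')=0$. If the rank is zero, this proves (6) with $\eta=0$. Otherwise,

$$\nabla_yG(y,x')=D\xi(y)^\top\big(x(y,z')-x'\big),$$

so $\nabla_yG(y',x')=0$. Put $E:=D_yx(0,0)$. The chain rule gives $D\xi(0)=HE$, and hence

$$\nabla_y^2G(0,x_0)=E^\top HE.$$

Let $P$ be the orthogonal projection onto the negative eigenspace of $H$. Suppose that $u\ne0$ and $PEu=0$. Then $Eu$ has no component in the negative eigenspace. It is also not in $\ker H$, because $HEu=D\xi(0)u\ne0$. Therefore $\langle HEu,Eu\rangle>0$.

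Thus $E^\top HE$ is positive definite on $\ker PE$. It follows that $E^\top HE+2C(PE)^\top PE$ is positive definite for large $C$. By continuity, after shrinking the balls,

$$\nabla_y^2G(y,x')\succeq-2C(PE)^\top PE$$

for all $y$ and $x'$ under consideration. Taylor's formula at $y'$ gives $G(y,x')\ge-C\|PE(y-y')\|^2$. The range of $P$ has dimension at most $k$, so (6) holds with $\eta(x(y,z)):=\sqrt C\,PEy$. □

**Theorem 1.** *Suppose that $S_0$ is bounded and $g_j=c_j+\beta_jh$, $j\in J$, where $c_j:\mathbb{R}^n\to\mathbb{R}$ is convex, $\beta_j\ge0$, and $h$ is a tame $C^2$ function. Assume that $\nabla^2h$ has at most $k$ negative eigenvalues at every point of $\Omega$. Then, for all bodies $Z_j$, the set $\mathcal{B}$ is countable if $k=0$, and*

$$\mathcal{H}^{k/2}(\mathcal{B})=0\quad\text{if }k\ge1.$$

*In particular, (2) holds if $k\le2$.*

**Proof.** For $x\in\mathbb{R}^n$ and $\alpha\ge0$, consider the convex function

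$$F^x_\alpha(y):=\max_{j\in J}\big\{c_j(y)+\beta_j\big(h(x)+\langle\nabla h(x),y-x\rangle\big)+\alpha q_j(y)\big\}.$$

Let $\alpha$ be bad, take $x_i$ from Lemma 1, and put $\alpha_i:=\nu(x_i)$. Eventually $x_i\in S_0$, so we may assume that $x_i\to x$. Since $\nu$ is continuous, $\nu(x)=\alpha$ and $x\in\Omega$. We claim that

$$F_\alpha^x(y)\ge0\quad\text{for all }y\in\mathbb{R}^n. \tag{7}$$

Otherwise, there are $y$ and $\delta>0$ with $F^{x_i}_{\alpha_i}(y)\le-\delta$ for large $i$. Since $F^{x_i}_{\alpha_i}(x_i)=0$, convexity and the differentiability of $h$ give $F_{\alpha_i}(x_i+t(y-x_i))\le-t\delta+o(t)$ as $t\downarrow0$. Hence

$$\nu(x_i+t(y-x_i))\ge\alpha_i+\frac{t\delta}{Rw(x_i)}+o(t).$$

By (3), $\delta\le R\varepsilon_i\|y-x_i\|$, which is false for large $i$. This proves (7).

Choose one such point $x$ for each bad level. Let $\alpha<\alpha'$ be bad levels whose points $x,x'$ lie in the same set $A$ of Proposition 1, and put $\beta:=\max_j\beta_j$. Using (7), (6), $F_{\alpha'}(x')=0$ and $q_j\ge r$, we get

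$$0\le F^x_\alpha(x')\le F_\alpha(x')+\beta\|\eta(x')-\eta(x)\|^2\le-r(\alpha'-\alpha)+\beta\|\eta(x')-\eta(x)\|^2.$$

So the bad levels attached to $A$ are the values of a function of $\eta(x)\in\mathbb{R}^k$ that satisfies the hypothesis of Lemma 2. For $k=0$ there is at most one such level. There are countably many sets $A$, and the result follows. □

The choice $h(x)=-\|Mx\|^2$ is already useful. If $S_0$ is bounded and all $g_j+\|M\cdot\|^2$ are finite and convex for one matrix $M$ of rank at most two, then (2) holds, with no smoothness or definability required of the $g_j$.

We now prove that the number of negative eigenvalues is exactly the right invariant.

**Theorem 2.** *Suppose that $S_0$ is bounded, $g_1$ is a tame $C^2$ function, and $g_2,\dots,g_p$ are finite and convex. Let $k$ be the largest number of negative eigenvalues of $\nabla^2g_1$ at a point of $\Omega$. The following statements are equivalent:*

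(i) *$\rho=\rho_F$ for all bodies $Z_1,\dots,Z_p$;*

(ii) *for all bodies $Z_1,\dots,Z_p$, the system $(\mathrm{SR}_\alpha)$ has a global error bound for almost every $\alpha\in(0,\rho_F)$;*

(iii) *$k\le2$.*

*Moreover,*

$$\sup_{Z_1,\dots,Z_p}\dim_H\mathcal{B}=\min\{1,k/2\}. \tag{8}$$

**Proof.** Theorem 1 with $h=g_1$ gives (iii)⇒(ii) and the upper bound in (8). The implication (ii)⇒(i) was noted before (2). For the remaining claims, we assume $k\ge1$ and construct suitable bodies.

*Step 1: the bodies.* Choose a $k$-dimensional cube $Q\subset\Omega$ along which the Hessian of $-g_1$ is positive definite. Take $\phi$ and $V$ from Lemma 3 with $s=2$, on the affine hull of $Q$. For small $\beta>0$, the function

$$\tilde q:=-g_1e^{-\beta\phi}$$

is positive and convex on $Q$. Let $L>0$ be a Lipschitz constant for $\tilde q$ on $Q$ and for $g_1$ on $S_0$. Define

$$q_1(x):=\min_{y\in Q}\{\tilde q(y)+2L\|x-y\|\}. \tag{9}$$

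This function is convex and equals $\tilde q$ on $Q$. Its conjugate $q_1^*$ has domain $2L\mathbb{B}$, is continuous there, and satisfies $q_1^*(0)<0$. For large $b_0$, the set

$$Z_1:=\{(a,b):\|a\|\le2L,\ q_1^*(a)\le b\le b_0\}$$

is therefore a body with $\sigma_1(x,-1)=q_1(x)$. For $j\ge2$, let $Z_j$ be a ball so small that $g_j+e^\beta q_j\le0$ on $Q$. Then $\nu=e^{\beta\phi}$ on $Q$.

*Step 2: the solution sets.* Let $\alpha=e^{\beta t}$ with $t>0$, let $x\in S_\alpha$, and let $y$ attain the minimum in (9). Then

$$g_1(y)+\alpha\tilde q(y)\le g_1(x)+\alpha q_1(x)+(1-2\alpha)L\|x-y\|\le0.$$

Thus $\phi(y)\ge t$. Since $\max\phi=1$, it follows that $\rho_F=e^\beta$.

For any $y_0\in Q$, minimality in (9) gives $2\|x-y\|\le\|y-y_0\|+2\|x-y_0\|$. By the triangle inequality, $\|y-y_0\|\le4\|x-y_0\|$. Consequently,

$$d(y_0,S_\alpha)\ge\tfrac14\,d\big(y_0,\{\phi\ge t\}\big).$$

*Step 3: the bad levels.* Let $t\in V$ and $\alpha=e^{\beta t}$, so that $S_\alpha\neq\emptyset$. The points in (5) satisfy

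$$d(y_i,S_\alpha)\ge\varrho_i/4,\qquad [F_\alpha(y_i)]_+=\tilde q(y_i)\big(e^{\beta t}-e^{\beta\phi(y_i)}\big)=o(\varrho_i^2).$$

Hence $\alpha$ is bad, and Lemma 3 gives the lower bound in (8). If $k\ge3$, then $V=(0,1]$. Every level in $(1,e^\beta]$ is then bad, so $\rho\le1<\rho_F$. This proves (i)⇒(iii). □

**Example 1.** For $n\ge2k$, let

$$g_1(x)=x_1x_2+\dots+x_{2k-1}x_{2k}-1,\qquad g_2(x)=\max_i|x_i|-1.$$

The Hessian of $g_1$ has $k$ negative eigenvalues. With one or two bilinear terms, (2) holds for all bodies and every $n$. With three or more, there are bodies for which $\rho<\rho_F$.

## 4. The Radius for Nonsmooth and Unbounded Systems

In this section the $g_j$ are only lower semicontinuous and definable, and $S_0$ may be unbounded. We begin with a dual condition that holds at every bad level, including levels at which the error bound fails only at infinity.

**Proposition 2.** *Let the $g_j$ be definable and $l\ge2$. There is a finite family $\mathcal{F}$ of definable $C^l$ submanifolds of $\mathbb{S}^n\times\mathbb{R}^p$, independent of the $Z_j$, with the following property. For every bad level $\alpha$ there are $\Sigma\in\mathcal{F}$, $(\theta,v)\in\Sigma$, $\lambda\in\Delta_p$ and $z_j\in Z_j$ such that*

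$$v_j=\alpha\sigma_j(\theta)=\alpha\langle z_j,\theta\rangle,\quad j\in J, \tag{10}$$

$$\sum_{j\in J}\lambda_j\big(\dot v_j-\alpha\langle z_j,\dot\theta\rangle\big)=0\quad\text{for all }(\dot\theta,\dot v)\in T_{(\theta,v)}\Sigma. \tag{11}$$

**Proof.** Put $\Theta(x):=(x,-1)/w(x)$ and $f(\theta,v):=\theta_{n+1}$. Let $Y$ be the closure of the definable set

$$X:=\{(\Theta(x),v):\ g_j(x)+w(x)v_j\le0,\ j\in J\}.$$

By lower semicontinuity, $X=Y\cap\{f<0\}$. Let $\mathcal{F}$ consist of the strata of the two partitions of $Y$ given by (D3) and (D4). Since $f\le0$ on $Y$, a stratum of the second partition that meets $\{f=0\}$ lies in $\{f=0\}$.

Let $\alpha$ be bad and take $x_i$ from Lemma 1. Put

$$\alpha_i:=\nu(x_i),\qquad\theta^i:=\Theta(x_i),\qquad v^i_j:=\alpha_i\sigma_j(\theta^i).$$

The points $(\theta^i,v^i)$ lie in $X$. Passing to a subsequence, they converge to a point $(\theta,v)$ with $v_j=\alpha\sigma_j(\theta)$. Use the first partition if $\theta_{n+1}<0$, and the second if $\theta_{n+1}=0$. Let $\Sigma$ be the stratum of $(\theta,v)$. We may assume that all $(\theta^i,v^i)$ lie in one stratum $M$ and that the spaces appearing in (D3) or (D4) converge.

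Fix $(\dot\theta,\dot v)\in T_{(\theta,v)}\Sigma$. It is a limit of vectors $(\dot\theta^i,\dot v^i)$ tangent to $M$ at $(\theta^i,v^i)$. In the second case we can require $\dot\theta^i_{n+1}=0$.

Take a $C^1$ curve $(\Theta(x(t)),v(t))$ in $M$ through $(\theta^i,v^i)$ with this velocity. The inverse of $\Theta$ is $\theta\mapsto-(\theta_1,\dots,\theta_n)/\theta_{n+1}$, and $|\theta^i_{n+1}|=1/w(x_i)$. So in both cases $\|\dot x(0)\|\le Cw(x_i)$ with $C$ independent of $i$. The definition of $X$ gives

$$\nu(x(t))\ge\min_{j\in J}\frac{v_j(t)}{\sigma_j(\Theta(x(t)))},$$

and all the quotients equal $\alpha_i$ at $t=0$. Taking right derivatives of the quotients and using (3), we obtain

$$\min_{j\in J}\frac{\dot v^i_j-\alpha_i\sigma_j'(\theta^i;\dot\theta^i)}{\sigma_j(\theta^i)}\le C\varepsilon_i.$$

Directional derivatives of finite convex functions are jointly upper semicontinuous. Hence

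$$\max_{j\in J}\{\alpha\sigma_j'(\theta;\dot\theta)-\dot v_j\}\ge0\quad\text{on }T_{(\theta,v)}\Sigma.$$

The left side is the support function of the convex compact set of all $(\alpha\sum_j\lambda_jz_j,-\lambda)$ with $\lambda\in\Delta_p$ and $z_j\in\partial\sigma_j(\theta)$. By separation, this set contains a vector normal to $\Sigma$. This proves (10) and (11). □

**Theorem 3.** *Let the $g_j$ be definable.*

(i) *For all bodies, $\mathcal{H}^{n/2}(\mathcal{B})=0$.*

(ii) *If the bodies are $s$-smooth, $s\ge2$, then $\mathcal{H}^{n/s}(\mathcal{B})=0$.*

*In particular, (2) holds if $n\le2$ or if the bodies are $n$-smooth.*

**Proof.** Apply Proposition 2, with $l\ge s$ in case (ii). Fix $\Sigma\in\mathcal{F}$, and call $(\theta,\alpha)$ *critical* if $\alpha>0$ and (10) and (11) hold for some $v,\lambda,z$. It suffices to bound the critical levels arising from a small relatively compact piece of $\Sigma$.

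(i) On such a piece, $d(\zeta'-\zeta,T_\zeta\Sigma)\le C\|\zeta'-\zeta\|^2$ for all $\zeta,\zeta'$. Let $(\theta,\alpha)$ and $(\theta',\alpha')$ be critical with $\alpha\le\alpha'$, and let $\lambda,z$ belong to the first pair. By (10), $\langle z_j,\theta'\rangle\le\sigma_j(\theta')$ and (11),

$$\begin{aligned}
r(\alpha'-\alpha)&\le\sum_j\lambda_j\big(\alpha'\sigma_j(\theta')-\alpha\langle z_j,\theta'\rangle\big)\\
&=\sum_j\lambda_j\big(v_j'-v_j-\alpha\langle z_j,\theta'-\theta\rangle\big)\le C'\big(\|\theta'-\theta\|^2+|\alpha'-\alpha|^2\big).
\end{aligned}$$

If the levels lie in an interval of length $r/(2C')$, then $|\alpha'-\alpha|\le(2C'/r)\|\theta'-\theta\|^2$. Now apply Lemma 2 in charts of $\mathbb{S}^n$.

(ii) Locally, $\Sigma$ is the zero set of a $C^l$ submersion $\Psi$. The map

$$H(\theta,\alpha):=\Psi\big(\theta,\alpha\sigma_1(\theta),\dots,\alpha\sigma_p(\theta)\big)$$

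is $s$-smooth on an open subset of $\mathbb{S}^n\times\mathbb{R}$. At a critical pair we have $H=0$ and $z_j=\nabla\sigma_j(\theta)$. The linear form in (11) is a combination of the $d\Psi_i$, and its pullback is $\big(\sum_j\lambda_j\sigma_j(\theta)\big)d\alpha$. Thus $d\alpha$ lies in the span of the $dH_i$.

Choose a basis $(dH_i)_{i\in I}$ of this span; the set $I$ is nonempty. The points where the $H_i$, $i\in I$, vanish and have independent differentials form an $s$-smooth manifold $W_I$ of dimension at most $n$. Our pair is a critical point of the function $\alpha$ on $W_I$.

By Moreira's theorem [25], the critical values of an $s$-smooth function of $m\ge1$ variables are $\mathcal{H}^{m/s}$-null. A manifold of dimension zero is countable. Since there are finitely many sets $I$, the claim follows. □

We next give upper and lower bounds for $\rho$ that need no assumption on dimension or smoothness. We also show that the upper bound is typically attained.

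Let $\mathcal{G}$ be the set of tuples of bodies $(Z_1,\dots,Z_p)$ such that, for infinitely many $N$, every $Z_j$ is at Hausdorff distance less than $e^{-N}$ from a polytope with at most $N$ vertices. This is a $G_\delta$ set containing all tuples of polytopes. It is therefore residual in the Baire space of tuples of bodies. It does not depend on the $g_j$.

**Theorem 4.** *Let the $g_j$ be definable.*

(i) *There is an integer $L$, depending only on the $g_j$, such that for all bodies the set $\mathcal{B}$ is covered by $L$ intervals $[t,Kt]$, $t>0$, where $K:=\exp((p+2n+2)R/r)$. Hence $(\mathrm{SR}_\alpha)$ has a global error bound for all small $\alpha>0$, and*

$$K^{-L}\rho_F\le\rho\le\rho_F.$$

(ii) *If $(Z_1,\dots,Z_p)\in\mathcal{G}$, then $\dim_H\mathcal{B}=0$ and (2) holds.*

**Proof.** (i) Fix $\Sigma\in\mathcal{F}$. Let $D(r,R)$ be the set of $\alpha>0$ for which (11) holds with some $(\theta,v)\in\Sigma$, $\lambda\in\Delta_p$ and $z_j\in R\mathbb{B}$ such that $u_j:=v_j/\alpha\in[r,R]$ for all $j$. This family is definable, although the $Z_j$ need not be. The union of these sets over $\Sigma$ contains $\mathcal{B}$.

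By (D2), choose $\theta,v,\lambda,z$ as definable functions of $(\alpha,r,R)$. Split $D(r,R)$ into a bounded number of points and intervals on which the coordinates of $\theta$ and $u$ are $C^1$ and monotone in $\alpha$. Applying (11) to the velocity of $\alpha\mapsto(\theta,v)$ gives

$$\frac r\alpha\le\frac1\alpha\sum_j\lambda_ju_j=\sum_j\lambda_j\big(\langle z_j,\dot\theta\rangle-\dot u_j\big). \tag{12}$$

The right side is at most $R\|\dot\theta\|+\sum_j|\dot u_j|$. By monotonicity, the integral of this over one interval is at most $2(n+1)R+pR$. So the ratio of the endpoints is at most $K$. The bound on $\rho$ follows from $(\rho,\rho_F)\subset\mathcal{B}$.

(ii) Take a large $N$ as in the definition of $\mathcal{G}$, with polytopes $P_j$, and put $\varepsilon:=e^{-N/2}$. Suppose that (10) and (11) hold. Write a point of $P_j$ within $\varepsilon^2$ of $z_j$ as a convex combination of vertices $y$.

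The numbers $\sigma_j(\theta)+\varepsilon^2-\langle y,\theta\rangle$ are nonnegative, and their weighted mean is at most $2\varepsilon^2$. So the vertices at which they exceed $\varepsilon$ have total weight at most $2\varepsilon$. Discard these vertices, renormalize, and apply Carathéodory's theorem. We obtain vertices $y_{j,1},\dots,y_{j,n+2}$ with

$$|u_j-\langle y_{j,i},\theta\rangle|\le\varepsilon,\qquad d\big(z_j,\operatorname{conv}\{y_{j,i}\}_i\big)\le(4R+5)\varepsilon. \tag{13}$$

Fix $\bar\alpha>0$. Add (13) and $\alpha\le\bar\alpha$ to the definition of $D(r,R)$, treating $\varepsilon$ and the $y_{j,i}$ as parameters. Repeat the argument of (i), now also making the functions $u_{j,i}:=u_j-\langle y_{j,i},\theta\rangle$ monotone. By (12) and (13),

$$\frac r{\bar\alpha}\le\sum_{j,i}|\dot u_{j,i}|+(4R+5)\varepsilon\|\dot\theta\|.$$

Each interval therefore has length $O(\varepsilon)$. There are at most $N^{(n+2)p}$ choices of vertices. So, for infinitely many $N$, the set $\mathcal{B}\cap(0,\bar\alpha]$ is covered by $O(N^{(n+2)p})$ intervals of length $O(e^{-N/2})$. Its dimension is zero. □

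The last theorem shows that Theorem 3 is sharp and that the factor in Theorem 4(i) cannot be replaced by a universal constant. The nominal solution set is a spherical shell.

**Theorem 5.** *Let $2\le s<n$ and $0<\rho_1<\rho_2<\infty$. There are $T>1$ and an $s$-smooth body $Z_1$ such that the system with $p=1$ and*

$$g_1(x)=\max\{1-\|x\|^2,\ \|x\|^2-T^2\}$$

*has $\rho=\rho_1$ and $\rho_F=\rho_2$. It has a global error bound for every $\alpha\in[0,\rho_1)$. For every $\alpha\in(\rho_1,\rho_2]$ it is feasible, but no bound $d(x,S_\alpha)\le\tau[F_\alpha(x)]_+^{1/s}$ holds on $S_0$.*

*If instead $s\ge\max\{2,n\}$, systems of this form with $s$-smooth bodies have $\dim_H\mathcal{B}$ arbitrarily close to $n/s$.*

**Proof.** By rescaling the body, we may assume that $\rho_1=1$.

*Step 1: an auxiliary function.* Take $\phi$ and $V$ from Lemma 3 for an $n$-dimensional cube $Q\subset\{4<\|x\|<8\}$. For a large integer $M$, choose a smooth $\Gamma:\mathbb{R}\to[0,M-1]$ that vanishes outside $[1,2M+1]$ and equals $m$ on $[m+1,m+\frac32]$ for $m=0,\dots,M-1$. Its first two derivatives can be bounded independently of $M$. Put $\beta:=(\log\rho_2)/M$, $T:=2\cdot4^{2M+1}$ and

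$$\omega(x):=\beta\Big(\Gamma(\log_4\|x\|)+\sum_{m=0}^{M-1}\phi(4^{-m}x)\Big),\qquad\omega(0):=0.$$

Then $\omega\ge0$, $\max\omega=\log\rho_2$, and $\omega$ vanishes outside $\{4\le\|x\|\le T/2\}$. On $4^mQ$ it equals $\beta(m+\phi(4^{-m}x))$. Also,

$$\|x\|\,\|\nabla\omega(x)\|+\|x\|^2\|\nabla^2\omega(x)\|\le C\beta, \tag{14}$$

with $C$ independent of $M$.

*Step 2: the body.* Choose a smooth convex $\chi$ on $[0,\infty)$ with $0\le\chi'(u)\le2u$ that is constant on $[0,2]$, equals $u^2-1$ on $[3,T]$, and is affine for large $u$. Then $\chi>0$, and $\chi(u)\ge u^2-1$ on $[0,3]$. Since $u\chi'-\chi$ is nondecreasing, the final affine piece is $Au-B$ with $A,B>0$. Let

$$q_1(x):=e^{-\omega(x)}\chi(\|x\|).$$

On $\{3<\|x\|<T\}$, (14) gives $\nabla^2q_1=e^{-\omega}(2I+O(\beta))$. Near every other point, $q_1=\chi(\|\cdot\|)$. So $q_1$ is convex when $M$ is large.

Let $\chi_0$ be a smooth even convex function that is constant near $0$ and equals $|u|$ for $|u|\ge1$. Define

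$$\sigma_1(x,-t):=\begin{cases}t\,q_1(x/t),&t>0,\\ A\|x\|,&t=0,\\ A|t|\,\chi_0(\|x\|/|t|)+B|t|,&t<0.\end{cases}$$

Near points with $t=0$ and $x\ne0$, this function equals $A\|x\|-Bt$. It is thus positively homogeneous and, away from the origin, positive, $s$-smooth and locally convex. It is convex on lines that miss the origin, and hence on all lines by continuity. So it is the support function of an $s$-smooth body $Z_1$.

*Step 3: the radii.* We have $\nu=e^\omega$ on $\{3\le\|x\|\le T/2\}$, and $\nu\le1$ elsewhere. Hence $S_\alpha\neq\emptyset$ exactly when $\alpha\le\rho_2$.

Let $0\le\alpha<1$. The zeros of $F_\alpha$ lie in $\{1\le\|x\|<3\}$ and $\{T/2<\|x\|\le T\}$. Near them, $F_\alpha$ is smooth and radial, with radial derivative $-2u+\alpha\chi'(u)<0$ and $2u+\alpha\chi'(u)>0$, respectively. So a local error bound holds at each zero. Compactness and the quadratic growth of $F_\alpha$ give a global error bound.

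Now let $\alpha=e^{\beta(m+t)}$ with $t\in V$ and $0\le m<M$. With $y_i$ as in (5), the points $x_i:=4^my_i$ lie in $S_0$ and satisfy

$$d(x_i,S_\alpha)\ge4^m\varrho_i,\qquad F_\alpha(x_i)=q_1(x_i)\big(\alpha-\nu(x_i)\big)=o(\varrho_i^{\,s}).$$

Thus no bound of order $1/s$ holds, and $\alpha$ is bad. If $s<n$, these levels fill $(1,\rho_2]$. If $s\ge n$, they form a set of dimension $\dim_HV$. □

**Remark 3.** Since $s$ may be close to $n$, Theorem 5 rules out every Hölder order above $1/n$ as a general substitute when $n\ge3$. On the other hand, every order $\gamma\in(0,1/n)$ holds on bounded sets at almost every feasible level, for any $g_j$ and $Z_j$.

To see this, divide $[-l,l]^n$ into cubes $Q$ of side $2^{-l}$, and put $\delta_l:=2^{-ln}l^{-n-2}$. The levels within $\delta_l$ of one of the numbers $\sup_Q\nu$ have measure $O(l^{-2})$. By the Borel–Cantelli lemma, almost every $\alpha$ avoids these sets for all large $l$. For such $\alpha$ and $l$, every $x\in[-l,l]^n$ with $\nu(x)\ge\alpha-\delta_l$ lies in a cube that meets $S_\alpha$, so $d(x,S_\alpha)\le\sqrt n\,2^{-l}$. Together with (1), this gives the claim.

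## 5. Conclusions

We have studied when the identity between the radius of robust global error bound and the radius of robust feasibility survives the passage to nonconvex constraints and general convex uncertain sets. For bounded, strictly feasible systems with one tame $C^2$ constraint and otherwise convex constraints, it holds for all bodies exactly when there are at most two directions of negative curvature on the strictly feasible set. For general lower semicontinuous definable systems, it holds in dimension at most two, for $n$-smooth bodies, and for typical bodies. The dimension and smoothness thresholds are sharp.

Several questions remain. We have not characterized the individual systems that satisfy the identity for all bodies when there are several unrelated nonconvex constraints, or when the solution set is unbounded. All our results assume $0\in\operatorname{int}Z_j$, as in [10]. The two-stage adjustable problems also proposed in [10] are not treated here.
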